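# Distributed Subdata Selection Beyond the Root-$r$ Rate, with an Exact Efficiency Bound for Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear regression data with $n$ rows and $p$ covariates are stored at $K$ sites, and only $r$ rows can be collected. For fixed $p$, the optimal distributed subsampling estimator of Zhang & Wang (2021) approximates the full-data least squares estimator at the rate $r^{-1/2}$. A one-round weighted least squares procedure is shown to have the rate $p\{K/(nr)\}^{1/2}$. For fixed $p$ its assumptions are weaker; for growing $p$ it needs two eigenvalue bounds and $r\gg p\log p$. For normal errors, a lower bound is derived that covers response-dependent selection rules and arbitrary estimators. A two-step procedure attains this bound with the exact constant, among protocols with $n^{o(1)}$ batches per site and $o(r\log n)$ auxiliary bits. This last result assumes centered Gaussian covariates, sites of comparable size exceeding $p$ by a power of $n$, $p\gg\log n$, and $p\log n\ll r\le Kp$. In that regime, $r_k$ rows selected from $n_k$ are asymptotically worth $n_k\{1-(r_k/n_k)^{2r_k/p}\}$ observations.

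*Keywords:* Allocation sizes, Balanced sampling, Distributed data, Minimax bound, Subdata selection

## 1. Introduction

Large data sets are often held by many sites and cannot be pooled. Divide-and-conquer methods respond by exchanging local estimates or gradients (Zhang et al., 2013; Jordan et al., 2019), and online methods update summaries as data arrive (Schifano et al., 2016). Subdata selection instead brings a small number of actual observations to the analyst. This article asks how accurate an estimator based on such observations can be.

Ma et al. (2015) studied leverage sampling, Wang et al. (2018) derived variance-minimizing probabilities, and Wang et al. (2019) selected rows with extreme covariates. For linear regression on $K$ sites, Zhang & Wang (2021) optimized both the probabilities and the allocation sizes. Their Theorem 3 gives the rate $r^{-1/2}$ and asymptotic normality for a subsample of size $r$. Yu et al. (2022) treated distributed quasi-likelihood estimation, Wang et al. (2026) reduced the variance by stratification, and Wang & Xi (2026) optimized a second-order term. These three refinements keep the rate $r^{-1/2}$.

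Faster rates are known when more is transmitted. Su et al. (2023) and Su & Wang (2024) supplement the subsample with full-data moments or gradients, which requires a vector from every site. A single site can reproduce its own least squares fit with $2p$ weighted rows (Hanneke et al., 2025). Carathéodory coresets reproduce the pooled fit with $O(Kp^2)$ rows (Maalouf et al., 2019). Lower bounds are available for messages of limited length or limited mutual information with the data (Braverman et al., 2016; Barnes et al., 2020; Barnes & Özgür, 2021). They do not apply directly here, because an exact row satisfies neither limit.

We obtain three results. First, under weaker assumptions than those of Zhang & Wang (2021), we improve their rate by the square root of the average site size. The estimator is again weighted least squares with nonnegative, design-unbiased weights, and $K$ may exceed $r$. Second, for normal errors we give a finite-sample lower bound for interactive selection rules with a given amount of side information. Third, for Gaussian regression in the regime stated in the abstract, we find the exact asymptotic minimax risk, an optimal allocation, and an asymptotically normal estimator that attains the risk. To our knowledge, no sharp bound over all response-dependent selection rules was previously available for this problem.

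Several tools are borrowed. The first algorithm combines balanced sampling (Deville & Tillé, 2004) with sub-isotropic rounding (Bansal, 2019). The lower bound follows the Fisher information approach of Barnes et al. (2020), and its exponential form is familiar from the Gaussian CEO problem (Oohama, 1998). The second algorithm adapts the successive encoder for sparse regression codes (Venkataramanan et al., 2014), with the site's own rows as the codebook.

Section 2 presents the one-round algorithm. Section 3 contains the lower bound, the optimal allocation and the two-step algorithm. Section 4 discusses limitations, and the proofs are in the Appendix.

## 2. Locally Balanced Subdata Selection Algorithm

Site $k$ holds $n_k\ge p$ observations from the model
$$Y_{ik}=X_{ik}^T\beta+\epsilon_{ik},\qquad i=1,\dots,n_k,\quad k=1,\dots,K, \tag{2.1}$$
and $n=\sum_k n_k$. The errors are independent, with a fixed common distribution of mean zero and variance $\sigma^2>0$. The covariates $X_{ik}\in\mathbb R^p$ are nonzero and, unless stated otherwise, nonrandom. The quantities $p$, $K$ and $r$ may depend on $n$. We write $\mathcal F_n$ for the full data, $\hat\beta_{OLS}$ for its least squares estimator, and $\|\cdot\|$ for the Euclidean or spectral norm. Put
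$$G_k=\sum_iX_{ik}X_{ik}^T,\quad \lambda_k=\|G_k\|,\quad \Gamma=\frac1n\sum_kG_k,\quad \Lambda=\frac1n\sum_k\lambda_k,$$
and assume $\gamma=\lambda_{\min}(\Gamma)>0$. The matrices $G_k$ may be singular.

Let $\hat\beta_k$ be a least squares solution at site $k$, with residuals $e_{ik}$ and leverages $h_{ik}=X_{ik}^TG_k^+X_{ik}$. A full-data residual splits as
$$Y_{ik}-X_{ik}^T\hat\beta_{OLS}=e_{ik}+d_{ik},\qquad d_{ik}=X_{ik}^T(\hat\beta_k-\hat\beta_{OLS}).$$
The site knows $e_{ik}$ and can cancel its contribution exactly. The remaining part measures disagreement between sites, and we denote its mean square by $D^2=n^{-1}\sum_{i,k}d_{ik}^2$.

For each site, Lemma 1 in the Appendix constructs a random vector $a\in[0,1]^{n_k}$ with at most $3p$ nonzero entries such that
$$Ea_i=h_{ik},\quad \sum_ia_i\le p,\quad \operatorname{Cov}(a)\preceq2\operatorname{diag}(h_{ik}),\quad \sum_i\frac{a_i}{h_{ik}}e_{ik}X_{ik}=0. \tag{2.2}$$

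**Algorithm 1 (Locally balanced subsampling).** Let $L=\lfloor r/(3p)\rfloor\ge1$.

- *Sampling.* Independently for $l=1,\dots,L$, draw a site $k_l$ with probabilities $\pi_k=\lambda_k/(n\Lambda)$. That site generates a new vector $a$ satisfying (2.2). It sends the rows with $a_i>0$ and their weights $w_{il}=a_i/(n\pi_{k_l}h_{ik_l})$.
- *Estimation.* Let $\tilde\beta$ minimize $L^{-1}\sum_{l,i}w_{il}(Y_{ik_l}-X_{ik_l}^T\beta)^2$.

At most $r$ rows are sent, and every row has expected weight $1/n$. To estimate the covariance, define
$$\Gamma^*=\frac1L\sum_{l,i}w_{il}X_{ik_l}X_{ik_l}^T,\qquad \tilde\zeta_l=\sum_iw_{il}(Y_{ik_l}-X_{ik_l}^T\tilde\beta)X_{ik_l},$$
and $\tilde\Sigma=\Gamma^{*-1}(L^{-2}\sum_l\tilde\zeta_l\tilde\zeta_l^T)\Gamma^{*-1}$. We use two conditions.

**Condition (C.1).** $1/\gamma$ and $\Lambda$ are bounded, and $r/\{p\log(2p)\}\to\infty$.

**Condition (C.2).** $p$ is fixed, $K\to\infty$, $E\epsilon^4<\infty$, and $\max_k\lambda_k/\min_k\lambda_k$ is bounded.

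Since $\Lambda\le\operatorname{tr}\Gamma$, Condition (C.1) holds for fixed $p$ whenever $r\to\infty$ and $\Gamma$ has a positive-definite limit. Zhang & Wang (2021) assume this together with sixth moments.

**Theorem 1.** *(i) For every data set with $\gamma>0$ and every $t>0$,*
$$P(\|\tilde\beta-\hat\beta_{OLS}\|>t\mid\mathcal F_n)\le p\exp\Big(-\frac{\gamma L}{24\Lambda}\Big)+\frac{12\Lambda D^2}{\gamma^2Lt^2}.$$

*(ii) Under model (2.1) and Condition (C.1),*
$$\|\tilde\beta-\hat\beta_{OLS}\|=O_P\Big(p\sqrt{\frac{K}{nr}}\Big). \tag{2.3}$$

*(iii) If Condition (C.2) also holds, then $\tilde\Sigma^{-1/2}(\tilde\beta-\hat\beta_{OLS})\to N(0,I)$ in distribution, conditionally on $\mathcal F_n$ in probability.*

**Remark 1.** For fixed $p$, the rate (2.3) is $r^{-1/2}$ divided by $(n/K)^{1/2}$. In general, it is negligible relative to the full-data error $(p/n)^{1/2}$ once $r\gg Kp$, whereas exact coresets use order $Kp^2$ rows. Part (i) needs no model. Since $D^2$ never exceeds the mean squared full-data residual, the usual rate $(p/r)^{1/2}$ is retained under misspecification when that mean square is bounded.

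## 3. Optimal Selection Criterion

A choice of rows can convey information about the rows left behind, so an optimality criterion must cover more than independent sampling. We define an *$(r,B,T)$-protocol* as follows.

- The center makes successive requests. Each asks one site either for one bit or for an unordered batch of a specified positive number of its rows, with repetitions allowed.
- The covariates, a random seed and all earlier answers are known to everyone. Requests and the final estimator are measurable functions of this information. An answer may also depend on all responses at the answering site.
- Each site supplies at most $T$ batches. For every $\beta$, the expected total numbers of rows and bits are at most $r$ and $B$.

The bits account for weights and other side information, and broadcasts are free. The method of Zhang & Wang (2021) is a protocol with $T=2$, once its pilot rows are counted and its site totals are rounded.

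Let $u_k=\log(en_k)$, and define
$$\phi_k(t)=t\log\Big[11u_k\Big\{1+\frac{Tn_k}{\max(t,1)}\Big\}\Big],\qquad F_k(t,b)=1-e^{-2\{\phi_k(t)+b\}/p}.$$

**Theorem 2.** *Suppose that the errors are normal. Let $\bar N$ be the maximum of $\sum_k\lambda_k(1+1/u_k)F_k(t_k,b_k)$ over $t_k,b_k\ge0$ with $\sum_kt_k\le r$ and $\sum_kb_k\le B$. The estimator $\hat\beta$ of every $(r,B,T)$-protocol satisfies*
$$\sup_{\|\beta\|\le\sigma}E\min(\|\hat\beta-\beta\|^2,\sigma^2)\ge\frac{p\sigma^2}{\bar N+40p}. \tag{3.1}$$
*If at most $q$ sites are queried, then (3.1) also holds with $\bar N=q\max_k\lambda_k$, whatever those sites send.*

**Remark 2.** Assume (C.1), comparable $\lambda_k$, $T\le n$ and $B=O(r\log n)$. Since $1-e^{-x}\le x$, the bound (3.1) is at least a constant times $p^2K/(nr\log n)$. If $r\ll Kp/\log n$, this dominates the risk of $\hat\beta_{OLS}$, so it also bounds the mean squared distance to $\hat\beta_{OLS}$. In that range, no such protocol improves on (2.3) in root mean square by more than order $(\log n)^{1/2}$. For fixed $p$ and $r\ll K$, the logarithm disappears among protocols that query at most $r$ sites.

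Under the following conditions we can close the gap and identify the constant.

**Condition (C.3).** The covariates are independent $N(0,\Sigma_X)$ vectors, independent of the errors. The matrix $\Sigma_X$ is positive definite and unknown, and $E\epsilon^4<\infty$.

**Condition (C.4).** The ratio $\max_kn_k/\min_kn_k$ is bounded, and $\min_kn_k\ge pn^\kappa$ for a constant $\kappa>0$. Moreover, $\log n=o(p)$, $p\log n=o(r)$ and $r\le Kp$.

With the convention $0^0=1$, our criterion is the *effective sample size*
$$N_r=\max\Big\{\sum_{k=1}^Kn_k\Big[1-\Big(\frac{r_k}{n_k}\Big)^{2r_k/p}\Big]:\ r_k\in\{0,\dots,p\},\ \sum_kr_k\le r\Big\}. \tag{3.2}$$
Under (C.4), each summand is concave and increasing in $r_k$ for large $n$. An optimal allocation is therefore found by giving one row at a time to the site with the largest increment.

Write $[x]_\tau=\tau J$, where $J$ is obtained by rounding $x/\tau$ at random to an adjacent integer, without bias. If $|J|>n^4$, it is replaced by zero. The integer $J$ is sent in a self-delimiting code of $O\{\log(2+|J|)\}$ bits.

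**Algorithm 2 (Two-step greedy selection).** Let $\omega=\min[\log n,\{r/(p\log n)\}^{1/4}]$ and $r_0=\lceil r/\omega\rceil$. Choose nonnegative integers $r_{0k}\le p$ with sum $r_0$, and let $(r_k)$ attain $N_{r-r_0}$. Site $k$ divides its rows by position into $r_{0k}$ pilot rows, $m_k=\lceil n_k/\omega\rceil$ fitting rows, $m_k$ candidate rows, and $n_k'$ remaining rows.

*Step 1.*

- Site $k$ computes the least squares estimate $\hat\beta_k^0$ from its fitting rows. It sends each pilot row with $\tilde e_i=[Y_i-X_i^T\hat\beta_k^0]_{1/n}$.
- Summing over all pilot rows, the center computes and broadcasts
$$A=\Big(\frac1{r_0}\sum X_iX_i^T\Big)^{-1},\qquad \tilde\beta_0=\frac{A}{r_0}\sum X_i(Y_i-\tilde e_i).$$

*Step 2.* Each site with $r_k>0$ does the following.

- From its remaining rows it computes $v_0=g_k=(n_k')^{-1}\sum X_i(Y_i-X_i^T\tilde\beta_0)$.
- It forms $r_k$ disjoint blocks of $M_k=\lfloor m_k/r_k\rfloor$ candidates. For $j=1,\dots,r_k$, it selects the row $X_{jk}^*$ of block $j$ that maximizes $|X^TAv_{j-1}|$, and sets
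$$c_{jk}=X_{jk}^{*T}Av_{j-1}/p,\qquad v_j=v_{j-1}-c_{jk}X_{jk}^*.$$
- It sends the selected rows with the numbers $[c_{jk}]_{\tau_k}$, where $\tau_k=(pn_k\log n)^{-1/2}$.

*Estimation.* Let $\alpha_k=p^{-1}E\max_{i\le M_k}Z_i^2$ for independent standard normal $Z_i$. Put $\psi_k=1-(1-\alpha_k)^{r_k}$, with $\psi_k=0$ if $r_k=0$, and $N=\sum_kn_k\psi_k$. Return
$$\breve\beta=\tilde\beta_0+\frac AN\sum_kn_k\sum_{j=1}^{r_k}[c_{jk}]_{\tau_k}X_{jk}^*.$$

Write $\|x\|_{\Sigma_X}^2=x^T\Sigma_Xx$ and $\mathcal R(\hat\beta)=\sup_\beta E\min(\|\hat\beta-\beta\|_{\Sigma_X}^2,\sigma^2)$.

**Theorem 3.** *Assume Conditions (C.3) and (C.4).*

*(i) Algorithm 2 is an $(r,B,2)$-protocol with $B=o(r\log n)$, and*
$$\mathcal R(\breve\beta)=\{1+o(1)\}\frac{p\sigma^2}{N_r}.$$

*(ii) For every sequence of nonrandom, nonzero vectors $x\in\mathbb R^p$,*
$$\frac{\sqrt{N_r}\,x^T(\breve\beta-\beta)}{\sigma(x^T\Sigma_X^{-1}x)^{1/2}}\xrightarrow{d}N(0,1).$$

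*(iii) If the errors are normal, every $(r,B,T)$-protocol with $B=o(r\log n)$ and $\log T=o(\log n)$ satisfies*
$$\mathcal R(\hat\beta)\ge\{1-o(1)\}\frac{p\sigma^2}{N_r},$$
*even if $\Sigma_X$ and $\sigma$ are known.*

**Remark 3.** If the sites have equal sizes and $r/K$ is an integer, the optimal efficiency relative to the full data is
$$\frac{N_r}{n}=1-\Big(\frac rn\Big)^{2r/(Kp)}.$$
It tends to one exactly when $r\log n/(Kp)\to\infty$. By comparison, a root-$r$ estimator has efficiency of order $r/n$, which is at most $n^{-\kappa}$ under (C.4). For confidence intervals based on (ii), $\Sigma_X^{-1}$ may be replaced by $A$, and $\sigma^2$ by the mean of the $\tilde e_i^2$.

## 4. Concluding Remarks

The rate $r^{-1/2}$ is not a limit of distributed subdata selection. Local balancing improves it for general fixed designs, and (3.2) gives the exact limit in the Gaussian regime of Theorem 3.

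The results have several limitations. First, both algorithms need local least squares fits, and Algorithm 1 also solves small semidefinite programs. They save transmitted rows but use more local computation than the method of Zhang & Wang (2021). Second, the estimator of Algorithm 2 is a linear correction of a pilot estimator, not a weighted least squares fit, and its second-step rows are not a representative sample. Third, the exact constant is proved only for centered Gaussian covariates, without an intercept, and for $p\gg\log n$. Its value in other settings remains open. Finally, we have not examined finite-sample performance numerically.

## 5. Appendix

The letters $c$ and $C$ denote positive constants. We use two standard facts.

- For martingale differences in a Euclidean space, Burkholder's inequality gives $(E\|\sum_j\Delta_j\|^4)^{1/2}\le C\sum_j(E\|\Delta_j\|^4)^{1/2}$ with a universal $C$.
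- For $q\ge p$, the singular values of a $q\times p$ standard Gaussian matrix lie within $\sqrt q\pm2\sqrt p$ with probability at least $1-2e^{-p/2}$ (Davidson & Szarek, 2001).

The first lemma is a version of sub-isotropic rounding (Bansal, 2019). We prove the form needed here.

**Lemma 1.** *For each site there is a random vector $a\in[0,1]^{n_k}$ that satisfies (2.2) and has at most $3p$ nonzero entries.*

**Proof.** Let $\mathcal W\subset\mathbb R^{2q}$ have dimension at least $q$. We claim that some nonzero $U\succeq0$ with range in $\mathcal W$ satisfies $U\preceq2\operatorname{diag}U$.

Suppose not. Apply the minimax theorem to $\operatorname{tr}\{Y(2\operatorname{diag}U-U)\}$, where $U,Y\succeq0$ have trace one and $U$ has range in $\mathcal W$. It yields $Y\succeq0$ such that $Y-2\operatorname{diag}Y$ is positive definite on $\mathcal W$. Delete the zero rows and columns of $Y$ and rescale it to unit diagonal. By the law of inertia, the result has at least $q$ eigenvalues greater than two. Its trace is at most $2q$, a contradiction.

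Now start from $a_i=h_{ik}$. While at least $2p+2$ coordinates are fractional, choose $2p+2$ of them. Let $\mathcal W$ consist of the vectors $w$ on these coordinates with $\sum_iw_i=0$ and $\sum_iw_ie_{ik}X_{ik}/h_{ik}=0$. Its dimension is at least $p+1$, so the claim provides $U=\sum_lz_lz_l^T$ with nonzero $z_l\in\mathcal W$.

Let $t_l^\pm>0$ be maximal subject to $a\pm t_l^\pm z_l\in[0,1]^{n_k}$. Choose $l$ with probability proportional to $1/(t_l^+t_l^-)$, and move to one of the two endpoints so that the increment has mean zero. Given $l$, the increment has covariance $t_l^+t_l^-z_lz_l^T$. Its overall covariance is therefore a multiple of $U$.

Each step fixes another coordinate at zero or one, so the process terminates. It preserves the mean and both linear constraints, whose initial values are $\sum_ih_{ik}\le p$ and $\sum_ie_{ik}X_{ik}=0$. Summing the covariances of the increments gives
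$$\operatorname{Cov}(a)\preceq2\operatorname{diag}\operatorname{Cov}(a)\preceq2\operatorname{diag}(h_{ik}).$$
At most $2p+1$ coordinates remain fractional. If any does, at most $p-1$ coordinates equal one; otherwise at most $p$ do. Hence at most $3p$ are nonzero. $\square$

**Proof of Theorem 1.** Write $E^*$ for expectation given $\mathcal F_n$. For any numbers $t_{ik}$, we have $\|\sum_it_{ik}X_{ik}\|^2\le\lambda_k\sum_it_{ik}^2$. Also $\|X_{ik}\|^2\le\lambda_kh_{ik}$. Hence (2.2) gives
$$E^*\Big\|\sum_iw_{il}t_{ik_l}X_{ik_l}\Big\|^2\le\sum_k\frac{\|\sum_it_{ik}X_{ik}\|^2+2\sum_it_{ik}^2\|X_{ik}\|^2/h_{ik}}{n^2\pi_k}\le\frac{3\Lambda}n\sum_{i,k}t_{ik}^2. \tag{A.1}$$

(i) Let $\Gamma_l^*=\sum_iw_{il}X_{ik_l}X_{ik_l}^T$, so that $E^*\Gamma_l^*=\Gamma$. Taking $t_{ik}=X_{ik}^Tx$ in (A.1) shows that $E^*\Gamma_l^{*2}\preceq3\Lambda\Gamma$. For $\theta=1/(6\Lambda)$,
$$E^*e^{-\theta\Gamma_l^*}\preceq I-\theta\Gamma+\tfrac32\theta^2\Lambda\Gamma\preceq e^{-3\theta\gamma/4}I.$$
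Repeated use of the Golden–Thompson inequality, as in Ahlswede & Winter (2002), gives $E^*\operatorname{tr}e^{-\theta L\Gamma^*}\le pe^{-3\theta\gamma L/4}$. By Markov's inequality,
$$P\{\lambda_{\min}(\Gamma^*)\le\gamma/2\mid\mathcal F_n\}\le pe^{-\gamma L/(24\Lambda)}.$$

Put $\zeta_l=\sum_iw_{il}d_{ik_l}X_{ik_l}$. The last identity in (2.2) implies
$$\Gamma^*(\tilde\beta-\hat\beta_{OLS})=L^{-1}\sum_l\zeta_l. \tag{A.2}$$
The $\zeta_l$ are conditionally independent, and they have mean zero by the local and full-data normal equations. By (A.1), $E^*\|\zeta_l\|^2\le3\Lambda D^2$. Chebyshev's inequality proves (i).

(ii) The vector $(d_{ik})$ equals $(H_{loc}-H)\epsilon$, where $H$ is the full hat matrix and $H_{loc}$ is the block-diagonal matrix of local hat matrices. The range of $H$ lies in that of $H_{loc}$, so their difference is an orthogonal projection of rank at most $(K-1)p$. Thus $ED^2\le\sigma^2(K-1)p/n$. Since $L\ge r/(6p)$, (2.3) follows from (i).

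(iii) Here $\lambda_k\asymp n/K$ and $\pi_k\asymp1/K$. Let $Q_k=\sum_i\epsilon_{ik}X_{ik}$ and
$$q_k=\sum_id_{ik}X_{ik}=Q_k-G_k(\hat\beta_{OLS}-\beta).$$
Since $E\|Q_k\|^4=O(n^2/K^2)$, Chebyshev's inequality gives $n^{-1}\sum_kQ_kQ_k^T=\sigma^2\Gamma+o_P(1)$. Also $\sum_k\|q_k-Q_k\|^2=O_P(n/K)=o_P(n)$. With probability tending to one, therefore,
$$V:=E^*\zeta_l\zeta_l^T\succeq\sum_k\frac{q_kq_k^T}{n^2\pi_k}\succeq\frac{cK}{n}I.$$

The vector $d_k=(d_{ik})_i$ lies in the local column space, so $|d_{ik}|\le h_{ik}^{1/2}\|d_k\|$. With $\sum_ia_i\le p$, this gives $\|\zeta_l\|\le C(K/n)^{1/2}\|d_{k_l}\|$. Moreover, $d_k$ is the image of $\epsilon$ under a matrix of squared Frobenius norm at most $p$. Thus $E\|d_k\|^4\le C$ and $E^*\|\zeta_l\|^4=O_P(K^2/n^2)$.

Lyapunov's theorem now gives conditional asymptotic normality of $(LV)^{-1/2}\sum_l\zeta_l$. Chebyshev's inequality gives $L^{-1}\sum_l\zeta_l\zeta_l^T=V+o_P(K/n)$ and $\Gamma^*=\Gamma+o_P(1)$. Finally, $\tilde\zeta_l-\zeta_l=-\Gamma_l^*(\tilde\beta-\hat\beta_{OLS})$, so
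$$L^{-1}\sum_l\|\tilde\zeta_l-\zeta_l\|^2=O_P\{K/(nL)\}=o_P(K/n).$$
The assertion follows from (A.2) and Slutsky's theorem. $\square$

**Proof of Theorem 2.** Take $\sigma=1$, and let $\Pi$ consist of the seed and all answers. Fix $\beta$ for the first three steps. The score of site $k$ is $Q_k=\sum_i\epsilon_{ik}X_{ik}$.

*Step 1: separating the sites.* Given the earlier answers and the seed, each answer depends on the errors of one site only. Conditioning a product measure on a function of one factor leaves a product measure. By induction, the sites' error vectors are independent given $\Pi$. For $k\ne l$, it follows that $E\{E(Q_k|\Pi)^TE(Q_l|\Pi)\}=EQ_k^TQ_l=0$. Thus
$$E\Big\|E\Big(\sum_kQ_k\Big|\Pi\Big)\Big\|^2=\sum_kE\|E(Q_k|\Pi)\|^2. \tag{A.3}$$

*Step 2: the information in selected rows.* Fix $k$, and write $u=u_k$ and $\epsilon$ for the site's error vector. Let $U$ have $p$ orthonormal columns whose span contains the local column space. Then $W=U^T\epsilon$ is $N(0,I_p)$, and $Q_k$ is the image of $W$ under a matrix of squared norm $\lambda_k$.

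With $\rho=u/(1+u)$ and an independent $Z\sim N(0,I_p)$, set $W'=\rho^{1/2}W+(1-\rho)^{1/2}Z$. Given $W'$, the vector $\epsilon$ is Gaussian with covariance $I-\rho UU^T\succeq(1-\rho)I$.

Let $\mathcal O$ consist of the seed and the other sites' errors. Given $\mathcal O$, the transcript is determined by $M=(\mathcal J,\epsilon_{\mathcal S})$. Here $\mathcal J$ records the bits and index multisets sent by site $k$, and $\mathcal S$ is the set of indices in $\mathcal J$.

For any value $j$ and any Borel set $E_0$, the event $\{\mathcal J=j,\epsilon_{\mathcal S}\in E_0\}$ is contained in $\{\epsilon_{\mathcal S(j)}\in E_0\}$. So, with respect to counting measure times Lebesgue measure, the density of $M$ given $(W',\mathcal O)$ satisfies
$$f\le\{2\pi(1-\rho)\}^{-|\mathcal S|/2}.$$

For comparison, run the protocol with site $k$ replaced by a dummy site. The dummy has independent $N(0,4u)$ errors and answers with fair bits and uniformly random multisets. At any complete run with $b$ bits and batch sizes $s_1,s_2,\dots$, the resulting subprobability density is
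$$f_0=2^{-b}\prod_t\binom{n_k+s_t-1}{s_t}^{-1}(8\pi u)^{-|\mathcal S|/2}\exp\Big(-\frac{\|\epsilon_{\mathcal S}\|^2}{8u}\Big).$$
Let $R=\sum_ts_t$. Counting multisets from $T$ disjoint copies of the index set shows that the product of the binomial coefficients is at most $\binom{Tn_k+R-1}{R}\le\{e(1+Tn_k/R)\}^R$. Also $|\mathcal S|\le R$ and $4u/(1-\rho)\le9u^2$. Since $W'$ is independent of $\mathcal O$, the mutual information obeys
$$I(W';\Pi)\le I(W';M\mid\mathcal O)\le E\log\frac f{f_0}\le E\Big[b\log2+R\log\Big\{3eu\Big(1+\frac{Tn_k}R\Big)\Big\}+\frac{\|\epsilon_{\mathcal S}\|^2}{8u}\Big],$$
where the middle term is zero when $R=0$.

Put $t_k=ER$ and $b_k=Eb$. The event $\mathcal A_k$ that site $k$ is ever queried is determined by $\mathcal O$, and $P(\mathcal A_k)\le t_k+b_k$. We have
$$\|\epsilon_{\mathcal S}\|^2\le2R\log n_k+1_{\mathcal A_k}\sum_i(\epsilon_i^2-2\log n_k)_+.$$
The last sum has mean at most two, because $P(\epsilon_i^2>x)\le e^{-x/2}$. Hence $E\|\epsilon_{\mathcal S}\|^2\le2ut_k+2b_k$.

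The function $\phi_k$ is concave, being the minimum of $t\phi_k(1)$ and $t\log\{11u(1+Tn_k/t)\}$. Using $3e^{5/4}<11$, $\log2+1/4<1$ and Jensen's inequality, we obtain
$$I(W';\Pi)\le\phi_k(t_k)+b_k.$$

*Step 3: bounding the score.* The Gaussian maximum-entropy inequality gives $E\|W'-E(W'|\Pi)\|^2\ge pe^{-2I(W';\Pi)/p}$. Since $E\|W'\|^2=p$ and $E(W'|\Pi)=\rho^{1/2}E(W|\Pi)$,
$$E\|E(Q_k|\Pi)\|^2\le p\lambda_k(1+1/u_k)F_k(t_k,b_k). \tag{A.4}$$
Thus (A.3) is at most $p\bar N$.

For arbitrary messages, $E(W|\Pi,\mathcal O)$ vanishes outside $\mathcal A_k$, so the left side of (A.4) is at most $p\lambda_kP(\mathcal A_k)$. This gives the second choice of $\bar N$.

*Step 4: the van Trees argument* (Gill & Levit, 1995). Give the coordinates of $\beta$ independent priors with density $h^{-1}\cos^2\{\pi x/(2h)\}$ on $[-h,h]$, where $h=1/(2\sqrt p)$. The joint prior density $\nu$ satisfies $E\|\nabla\log\nu\|^2=4\pi^2p^2$. Its support has diameter one. After $\hat\beta$ is projected onto the support, its squared error is at most the original truncated loss.

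Integration by parts in $\beta$, with the full data held fixed, gives
$$p=E\Big[(\hat\beta-\beta)^T\Big\{\sum_kQ_k+\nabla\log\nu(\beta)\Big\}\Big].$$
Here $\sum_kQ_k$ may be replaced by its conditional mean given $(\Pi,\beta)$, which is uncorrelated with $\nabla\log\nu(\beta)$. The Cauchy–Schwarz inequality yields $p^2\le E\|\hat\beta-\beta\|^2(p\bar N+4\pi^2p^2)$, and (3.1) follows. $\square$

For $0\le t\le p$, put $\ell_k(t)=t\log\{n_k/\max(t,1)\}$ and $f_k(t)=1-e^{-2\ell_k(t)/p}$. The summands in (3.2) are $n_kf_k(r_k)$. Under (C.4) and for large $n$, $\ell_k$ is concave with slope between $(\kappa/2)\log n$ and $\log n$. Hence $f_k$ is concave and increasing. All $o(1)$ terms below are uniform in $k$.

**Lemma 2.** *Assume (C.4). If $r'$ is a positive integer, $t_k\in[0,p]$ and $\sum_kt_k\le\{1+o(1)\}r'$, then $\sum_kn_kf_k(t_k)\le\{1+o(1)\}N_{r'}$.*

**Proof.** By concavity and $f_k(0)=0$, scaling the $t_k$ down to have sum at most $r'$ loses a factor of at most $1+o(1)$.

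Between consecutive integers, $\ell_k'$ changes by at most $\log2$, and $\ell_k$ changes by at most $\log n=o(p)$. So $f_k'$ changes by a factor $1+o(1)$. Consequently $f_k\le\{1+o(1)\}\bar f_k$, where $\bar f_k$ interpolates $f_k$ linearly between integers.

The concave piecewise linear function $\sum_kn_k\bar f_k(t_k)$ is maximized by filling unit intervals in decreasing order of slope. Its maximum under the budget $r'$ is therefore $N_{r'}$. $\square$

**Proof of Theorem 3.** Replacing each $Y$ by $Y+X^Tb$ shifts $\breve\beta$ by $b$. Replacing each $X$ by $PX$, with $P$ invertible, leaves the selected indices and rounded numbers unchanged and maps $\breve\beta$ to $P^{-T}\breve\beta$. We may therefore take $\Sigma_X=I$. The law of $\breve\beta-\beta$ is then rotation invariant and does not depend on $\beta$.

Write $m=n/K$, so that $n_k\asymp m$ and $n_k'\sim n_k$. In Steps 1–4 we omit the cutoff $|J|\le n^4$; Step 5 restores it.

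Let $\mu$ be the entry of largest absolute value among $M_k$ independent standard normal variables. Standard bounds for Gaussian maxima give $E\mu^2\sim2\log M_k$ and $E\mu^8=O(\log^4M_k)$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\mu^2)\le4E\mu^2$.

Since $\log M_k\sim\log(n_k/r_k)\asymp\log n$, we have $\alpha_k\asymp(\log n)/p\to0$ and $\psi_k\sim f_k(r_k)$. Lemma 2 then gives $N\sim N_{r-r_0}\sim N_r$. Allocating $p$ rows to each of $\lfloor r/p\rfloor$ sites, and using $\psi_k\le\alpha_kr_k$, we find
$$c\,\frac{mr}p\le N\le C\,\frac{mr\log n}{p}. \tag{A.5}$$

*Step 1: the pilot.* Let $\eta=5(p/r_0)^{1/2}\to0$ and $\mathcal G=\{\|A-I\|\le\eta\}$. For large $n$, $P(\mathcal G^c)\le2e^{-p/2}=o(1/n)$.

Put $\delta=\beta-\tilde\beta_0$. Then $-\delta$ equals $A/r_0$ times the sum, over pilot rows, of $X_i\{X_i^T(\hat\beta_k^0-\beta)-\varepsilon_i\}$. The rounding errors $\varepsilon_i$ are conditionally independent, centered and bounded by $1/n$.

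The vectors $\hat\beta_k^0-\beta$ are centered and independent of each other and of the pilot rows. Their mean squared norms are $p\sigma^2/(m_k-p-1)=O(p\omega/m)$. For the pilot rows of one site, $E(\sum X_iX_i^T)^2=r_{0k}(r_{0k}+p+1)I$. Since $r_{0k}\le p$,
$$E(\|\delta\|^21_{\mathcal G})=O\Big(\frac{p^2\omega^2}{rm}\Big).$$
Together with $\omega^4\le r/(p\log n)$, $\omega\to\infty$ and (A.5), this gives
$$mE(\|\delta\|^21_{\mathcal G})=o(p),\qquad \eta^2E(\|\delta\|^21_{\mathcal G})=o(p/N). \tag{A.6}$$

In Steps 2–4 we condition on a pilot in $\mathcal G$. The sites are then independent, with
$$Eg_k=\delta,\qquad \operatorname{Cov}(g_k)=\{(\sigma^2+\|\delta\|^2)I+\delta\delta^T\}/n_k'. \tag{A.7}$$

*Step 2: one site.* Drop the index $k$, and put $s=r_k$, $v=v_{j-1}$ and $\theta=Av/\|Av\|$; the case $v=0$ is trivial. Block $j$ is independent of the past. Thus $X_j^*=\mu\theta+Z$, where $Z\sim N(0,I-\theta\theta^T)$ is independent of $\mu$, and
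$$c_jX_j^*=\frac{\mu^2}{p}Av+\frac{\mu\|Av\|}{p}Z.$$
Given the past, this vector has mean $\alpha Av$. With $\Delta_j=c_jX_j^*-\alpha Av$, the moment bounds for $\mu$ give
$$E\|c_jX_j^*\|^2=\{1+o(1)\}\alpha\|v\|^2,\quad E\|c_jX_j^*\|^4\le C\alpha^2\|v\|^4,\quad \operatorname{Cov}(\Delta_j)\preceq\frac{C\alpha}p\|v\|^2I. \tag{A.8}$$
Also $E(c_jv^TX_j^*)^2\le C\alpha^2\|v\|^4$. The increment $\|v_j\|^2-\|v\|^2$ therefore has conditional mean $-\{1+o(1)\}\alpha\|v\|^2$ and conditional second moment at most $C\alpha^2\|v\|^4$. For large $n$,
$$E(\|v_j\|^2\mid v)=[1-\{1+o(1)\}\alpha]\|v\|^2,\qquad E(\|v_j\|^4\mid v)\le\|v\|^4. \tag{A.9}$$

Let $z=\sum_jc_jX_j^*=g-v_s$ and $\Psi=I-(I-\alpha A)^s$. Solving the recursion $v_j=(I-\alpha A)v_{j-1}-\Delta_j$ gives
$$z=\Psi g+\sum_{j=1}^s(I-\alpha A)^{s-j}\Delta_j. \tag{A.10}$$
The function $x\mapsto1-(1-x)^s$ is increasing and concave on $[0,1]$ and vanishes at zero. Multiplying its argument by $1+\varepsilon$ thus changes its value by a relative amount of at most $|\varepsilon|$. It follows that $\|\Psi-\psi I\|\le\eta\psi$ and, from (A.9), that $E(\|v_s\|^2|g)=\{1-\psi+o(\psi)\}\|g\|^2$. Expanding $\|g-v_s\|^2$ now yields
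$$E(z|g)=\Psi g,\qquad E(\|z\|^2|g)=\{1+o(1)\}\psi\|g\|^2. \tag{A.11}$$

Rounding adds to $z$ a conditionally centered vector of mean squared norm at most $sp\tau_k^2=s/(n_k\log n)$. Since $\psi\ge1-e^{-s/p}\ge s/(2p)$, this is $o(\psi p/n_k)$.

*Step 3: the risk.* The conditional bias of $\breve\beta$ is $(AN^{-1}\sum_kn_k\Psi_k-I)\delta$, whose norm is at most $3\eta\|\delta\|$. By (A.7) and (A.11), the trace of its conditional covariance is at most
$$\frac{1+o(1)}{N^2}\sum_kn_k^2\psi_k\Big(\frac{p\sigma^2}{n_k}+2\|\delta\|^2\Big)\le\{1+o(1)\}\frac{p\sigma^2}N+\frac{Cm\|\delta\|^2}{N}.$$
Averaging over the pilot and applying (A.6),
$$E(\|\breve\beta-\beta\|^21_{\mathcal G})\le\{1+o(1)\}p\sigma^2/N. \tag{A.12}$$

*Step 4: concentration of the norm.* By (A.6), there is a sequence $\varepsilon_n\to0$ such that, with probability tending to one, the pilot lies in $\mathcal G$ and satisfies $m\|\delta\|^2\le\varepsilon_np$ and $\eta^2\|\delta\|^2\le\varepsilon_np/N$. Fix such a pilot. Then $\operatorname{Cov}(g_k)\preceq(C/m)I$, and Burkholder's inequality gives $E\|g_k\|^4\le C(p/m)^2$.

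Put $\xi_k=z_k-\Psi_k\delta$. In (A.10), we have $\|\Psi\|\le2\psi$ and
$$\alpha\sum_j\|I-\alpha A\|^{2(s-j)}\le\alpha\sum_j(1-\alpha/2)^{s-j}\le2\psi.$$
Equations (A.7)–(A.11) and Burkholder's inequality therefore give
$$E\|\xi_k\|^2=\{1+o(1)\}\frac{\psi_kp\sigma^2}{n_k},\quad \operatorname{Cov}(\xi_k)\preceq\frac{C\psi_k}mI,\quad E\|\xi_k\|^4\le C\Big(\frac{\psi_kp}m\Big)^2.$$
The $\xi_k$ are independent and centered. For $\Xi=N^{-1}\sum_kn_k\xi_k$, we obtain $E\|\Xi\|^2\sim p\sigma^2/N$ and
$$\operatorname{Var}\|\Xi\|^2\le\frac1{N^4}\sum_kn_k^4E\|\xi_k\|^4+2\operatorname{tr}\{\operatorname{Cov}(\Xi)^2\}\le C\Big(\frac pN\Big)^2\Big(\frac mN+\frac1p\Big).$$
The last factor tends to zero by (A.5). The vector $\breve\beta-\beta$ differs from $A\Xi$ only by the bias and rounding terms, whose squared norms are $o_P(p/N)$. Hence, unconditionally,
$$N\|\breve\beta-\beta\|^2/(p\sigma^2)\to1\quad\text{in probability}. \tag{A.13}$$

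*Step 5: proof of (i) and (ii).* Each pilot integer has $EJ^2=O(n^2)$. For a second-step integer, (A.6), (A.7) and (A.9) give $E(c_{jk}^21_{\mathcal G})=O\{\log n/(pm)\}$, so $E(J^21_{\mathcal G})=O(\log^2n)$. Since $r\le n$, the probability that $\mathcal G$ occurs and the cutoff is used is $O(n^{-5})$.

Thus (A.13) holds with the cutoff, and the exceptional events add only $o(1/n)$ to the truncated risk. Equation (A.12) gives the upper bound on $\mathcal R(\breve\beta)$. Equation (A.13), Fatou's lemma and $p/N\to0$ give the matching lower bound.

With the cutoff, every integer takes $O(\log n)$ bits. By Jensen's inequality and the bound on $P(\mathcal G^c)$, a second-step integer takes $O(\log\log n)$ bits on average. The integers can be listed in the lexicographic order of their rows, so the batches need no ordering. Hence $B=O(r_0\log n+r\log\log n)=o(r\log n)$, which completes (i).

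By rotation invariance, the direction of $\breve\beta-\beta$ is uniform on the sphere. Since $p\to\infty$, the projection of this direction on a unit vector, multiplied by $\sqrt p$, tends to $N(0,1)$. Together with (A.13), this proves (ii).

*Step 6: proof of (iii).* Reparametrize so that $\Sigma_X=I$ and $\sigma=1$. Apply the proof of Theorem 2 with the covariates included in the seed. Then (A.4) holds conditionally on the covariates.

We have $\lambda_k\le(\sqrt{n_k}+2\sqrt p)^2=\{1+o(1)\}n_k$, except with probability $2e^{-p/2}$. Since $E\lambda_k^2=O(n^4)$ and $\log n=o(p)$, the exceptional events contribute $o(1)$ to the expected sum of (A.4). The function $F_k$ is jointly concave. By Jensen's inequality, (A.3) is therefore at most
$$\{1+o(1)\}\,p\sum_kn_kF_k(t_k,b_k)+o(1),$$
where $t_k$ and $b_k$ are now the unconditional expected numbers of rows and bits.

Let $t_k'=\min\{p,\ t_k+2b_k/(\kappa\log n)\}$. Because $\log T=o(\log n)$, we have $\phi_k\le\{1+o(1)\}\ell_k$ on $[0,p]$. If $t_k'<p$, the lower bound on the slope of $\ell_k$ gives $\phi_k(t_k)+b_k\le\{1+o(1)\}\ell_k(t_k')$. If $t_k'=p$, then $f_k(t_k')=1-(p/n_k)^2\to1$. In both cases, $F_k(t_k,b_k)\le\{1+o(1)\}f_k(t_k')$.

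Since $B=o(r\log n)$, we have $\sum_kt_k'\le\{1+o(1)\}r$. Lemma 2 bounds (A.3) by $\{1+o(1)\}pN_r$, uniformly in $\beta$. Step 4 of the proof of Theorem 2 now gives
$$\mathcal R(\hat\beta)\ge\frac{p}{\{1+o(1)\}N_r+40p}.$$
By (A.5), $p=o(N_r)$, and (iii) follows. $\square$
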